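# Semiparametric causal mediation analysis without smoothness: A single-index projection approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Root-$n$ inference on natural direct and indirect effects ordinarily requires a regular outcome regression or a regular mediator density ratio. This study asks whether a single-index outcome model can supply that regularity by itself. The mediator densities are only assumed to be bounded above and below, the link is only bounded and measurable, and the index direction is unknown. One estimator is constructed that, for every mediator law, attains the root-$n$ rate uniformly over links in all directions outside a set of Hausdorff dimension at most one. With three or more mediators, this covers almost every direction. The dimension one cannot be lowered, even if the index is revealed. Weights computed from the mediators alone are shown to be polynomially slower, in risk averaged over directions, for every number of mediators. Asymptotic normality and confidence intervals are also established.

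## 1 Introduction

The joint natural indirect effect measures how much of a treatment effect passes through a collection of mediators. Its estimation requires the cross-world mean, which averages the treated outcome regression over the control mediator law (Pearl, 2001; Tchetgen Tchetgen and Shpitser, 2012). Motivated by regional brain atrophy in the A4 trial, Zhao, Ping, Tu and Li (2026) assume that this regression depends on $p$ mediators through one index $\theta^\top M$. The full density ratio can then be replaced by a ratio of index densities. Their implementation uses a smooth link, a Gaussian working model and a derivative-based correction for the learned index. Nonparametric estimation of the ratio is left as a future direction.

An index density is an integral of the mediator density over hyperplanes, and such integrals are usually smoother than the density itself. This suggests a question: *for which directions does index sufficiency alone permit root-$n$ inference, with no smoothness assumed anywhere?*

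Existing theory gives reason for pessimism. With an arbitrary regression and density ratio, uniformly consistent estimation is impossible even for one continuous mediator (Robins and Ritov, 1997). Over Hölder classes, the root-$n$ rate needs average smoothness of at least a quarter of the dimension (Robins et al., 2009). Hirshberg and Wager (2021) dispense with smoothness of the ratio, but place the regression error in a Donsker class. Index-based adjustment has been studied under smoothness or nuisance convergence conditions (Hirshberg and Wager, 2018; Christgau, Lundborg and Hansen, 2024; Meza, 2025). These upper bounds do not cover the present model, in which neither the regression nor the full ratio has a uniformly consistent estimator.

The smoothing effect of a typical projection is classical, as is the use of Hausdorff dimension to measure the exceptional directions (Marstrand, 1954; Falconer, 1982; Peres and Schlag, 2000). Lemma A.1 below is a standard estimate from that theory. The statistical difficulty is that the direction is unknown and cannot be estimated uniformly consistently. Moreover, a rough link multiplied by a rough density can produce a real signal in a wrong direction, and that direction may be exceptional.

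This study makes three contributions. First, it determines the size of the set $\mathcal E(T,q)$ of directions in which an estimator $T$ misses the root-$n$ rate under mediator law $q$. For every $p\ge2$,
$$
\min_T\ \sup_q\ \dim_{\rm H}\mathcal E(T,q)=1. \tag{1}
$$
Second, it provides root-$n$ confidence intervals outside a set of dimension at most one. Third, it shows that weights achieving the root-$n$ rate in direction-averaged risk must use the outcomes.

Section 2 states the model, and Section 3 gives the lower bounds. Sections 4 and 5 present the estimator and its properties. Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Causal definitions, assumptions, and identification

Consider a randomized exposure $X\in\{0,1\}$, with $n$ independent units in each arm and no baseline covariates. The mediator $M$ takes values in $\Omega=[0,1]^p$. The dimension $p\ge2$ and a known constant $B\ge3$ are fixed. Let $\Theta$ be the unit sphere of $\mathbb R^p$, with uniform probability measure $\sigma$.

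**Assumption 1 (Identification).** Consistency, no interference, sequential ignorability and cross-world independence hold for the full mediator vector, as in Zhao et al. (2026, Section 2).

**Assumption 2 (Positivity).** In arm $x$, the mediator has a density $q_x$ with $B^{-1}\le q_x\le B$ on $\Omega$.

**Assumption 3 (Index sufficiency).** For some $\theta\in\Theta$ and some Borel function $f$,
$$
\mu(m):=\mathbb E(Y\mid X=1,M=m)=f(\theta^\top m).
$$
In addition, $\mathbb E(e^{|Y|}\mid X,M)\le B$.

One may take $|f|\le\log B$ and $f=0$ outside $[-\sqrt p,\sqrt p]$. The cross-world mean $\zeta_0=\mathbb E\{Y(1,M(0))\}$ and the natural effects are identified by
$$
\zeta_0=\int\mu q_0,\qquad \mathrm{NDE}=\zeta_0-\mathbb E(Y\mid X=0),\qquad \mathrm{NIE}=\mathbb E(Y\mid X=1)-\zeta_0 .
$$

Let $\mathcal Q$ be the set of pairs $q=(q_0,q_1)$ satisfying Assumption 2. Let $\mathcal P(q,\theta)$ contain all laws with mediator densities $q$ that satisfy Assumption 3 in direction $\theta$. For an estimator sequence $T=(T_n)$, define
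$$
r_n(T;q,\theta)=\sup_{P\in\mathcal P(q,\theta)}\mathbb E_P(T_n-\zeta_0)^2,\qquad
\mathcal E(T,q)=\Big\{\theta:\limsup_n\, n\,r_n(T;q,\theta)=\infty\Big\}.
$$
The least favorable link may therefore depend on $q$, $\theta$ and $n$. Bounds on integrals of $r_n$ are proved through Borel majorants or minorants, so its measurability is immaterial.

**Definition 1.** For $A\ge1$, a probability measure $\nu$ on $\Theta$ is a *$(d,A)$-measure* if every ball of radius $r$ in $\mathbb R^p$ has mass at most $Ar^d$.

A $(d,A)$-measure is also a $(d',A)$-measure for $0\le d'\le d$. The measure $\sigma$ has exponent $d=p-1$.

## 3 Minimax lower bounds

### 3.1 Exceptional directions

**Theorem 1 (Unavoidable directions).** The following statements hold even for estimators that are given $\theta$.

(i) Let $0\le d<1$. Let $\nu$ be a probability measure on a set of directions that can be covered by $Ak^d$ balls of radius $1/k$ for every $k\ge1$. For some $c>0$ and all large $n$,
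$$
\inf_T\sup_{q\in\mathcal Q}\int r_n(T;q,\theta)\,d\nu(\theta)\ \ge\ c\,n^{-2d/(1+d)}(\log n)^{-2}.
$$

(ii) For every sequence $T$, there is a fixed $q\in\mathcal Q$ with $\dim_{\rm H}\mathcal E(T,q)\ge1$.

### 3.2 Full-ratio weighting

**Theorem 2 (Weights based on mediators alone).** Let $T_n=\sum_{i:X_i=1}\gamma_iY_i$, where the $\gamma_i$ are arbitrary functions of the mediators in both arms. For some $c=c(p)>0$ and all large $n$,
$$
\sup_{q\in\mathcal Q}\int r_n(T;q,\theta)\,d\sigma(\theta)\ \ge\ c\,n^{-1+1/(2p-1)}(\log n)^{-2}.
$$

This class includes weighting by any full density ratio fitted to the mediators. It also includes matching and balancing on the mediators.

## 4 Estimation

The procedure has four stages. Fix $\epsilon\in(0,1/12]$, and put $J=\lceil2/\epsilon\rceil$. Divide each arm into five parts of size $N=\lfloor n/5\rfloor$. Divide the treated Part 2 further into $J$ folds of size $\lfloor N/J\rfloor$.

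Write $\mathbb P_{2,j}$, $\mathbb P_3$ and $\mathbb P_4$ for the treated empirical means in these folds and parts. Write $\mathbb P_3'$ for the control mean in Part 3, and $P_1,P_0$ for the population means in the two arms.

### 4.1 Stage 1: Frequency tubes

**Boxes.** A partition of unity removes boundary effects. Fix a nondecreasing function $\omega$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, with $\sup|\omega^{(l)}|\le C^{l+1}(l!)^2$ for all $l$. This is a standard Gevrey cutoff. Attach functions to intervals as follows:

- to $[0,1]$, the function $\omega(8x)\omega(8-8x)$;
- to $[0,2^{-j}]$, for $j\ge1$, the function $\omega(2^{j+3}x)-\omega(2^{j+2}x)$;
- to $[1-2^{-j},1]$, the reflection of that function about $1/2$.

Products over coordinates give boxes $Q$ and cutoffs $\chi_Q\ge0$ supported inside $Q$, with $\sum_Q\chi_Q=1$ on $(0,1)^p$. For every $s>0$, $\sum_Q|Q|^s<\infty$. Retain the $O(\log^pn)$ boxes with volume $|Q|\ge n^{-2/3}$.

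Each retained box is treated separately. Let $\ell$ be the diagonal matrix of its side lengths. The functions
$$
e_z(m)=|Q|^{-1/2}\exp(2\pi\mathrm i\,z^\top\ell^{-1}m)\,1_Q(m),\qquad z\in\mathbb Z^p,
$$
form an orthonormal basis of $L^2(Q)$. Set
$$
K=n^{1-2\epsilon}|Q|\ge n^{1/6},\qquad K^+=n^\epsilon K,\qquad W=\log^3n,
$$
and let $R$ be the power of two in $[2K,4K)$.

**Cells.** For $z\ne0$, let $i$ be the first coordinate with $|z_i|=|z|_\infty$, and let $j=\lfloor\log_2|z_i|\rfloor$. Give $z$ the label
$$
\big(i,\ j,\ (\lfloor2^jz_l/z_i\rfloor)_{l\ne i}\big).
$$
Points with the same label form a *cell*, and $\{0\}$ is also a cell. The cells partition $\mathbb Z^p$, and each is symmetric about zero.

**Tubes.** For $y\in\mathbb Z^p$ with $|y|_\infty\le K^+$, let $S_y^+$ be the union of the cells that contain a point within sup-distance $W$ of the segment $[-y,y]$. Let
$$
S_y=\{z\in S_y^+:|z|_\infty<R\},
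$$
which is also a union of cells. Call $S_y^+\cup S_{y'}^+$ a *long pair* and $S_y\cup S_{y'}$ a *short pair*, allowing $y=y'$.

For a finite union $S$ of cells, let $\phi_S(m)$ be the vector of a real orthonormal basis of $\operatorname{span}\{e_z:z\in S\}$. Then $|\phi_S(m)|^2=|S|/|Q|$ on $Q$. Let $\Gamma$ be the maximum of this value over long pairs.

### 4.2 Stage 2: Simultaneous pilot weights

Let $\Phi(m)$ be block diagonal, with the two blocks $\pm\phi_S(m)\phi_S(m)^\top$ for every long pair $S$. Let $M_t$ and $M_t'$, $t\le N$, be the treated and control mediators in Part 1. With $\tau=(\Gamma N)^{-1/2}$, define recursively
$$
U_t=\exp\Big(\tau\sum_{s<t}Z_s\Big),\qquad
w_t(m)=B^2\,1\{\operatorname{tr}(U_t\Phi(m))<0\},\qquad
Z_t=w_t(M_t)\Phi(M_t)-\Phi(M_t'). \tag{2}
$$
Put $w=N^{-1}\sum_tw_t$. Define $v$ by the same recursion, with $\Phi(M_t')$ replaced by $\int\Phi(m)\,dm$.

On every pair of tubes, $wq_1$ will be close to $q_0$ and $vq_1$ will be close to $1$. Neither weight needs to converge in $L^2$. The recursion combines approachability (Blackwell, 1956) with matrix exponential weights (Arora and Kale, 2007).

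### 4.3 Stage 3: Pairwise corrected estimators

For a short pair $S$, set
$$
\hat{\mathbf H}_{S,j}=\mathbb P_{2,j}(v\phi_S\phi_S^\top)-I,\qquad
\hat{\mathbf D}_S=\mathbb P_3'\phi_S-\mathbb P_3(w\phi_S),\qquad
\hat{\mathbf G}_S=\mathbb P_4(v\chi_QY\phi_S),
$$
and
$$
T_S=\mathbb P_4(w\chi_QY)+\sum_{j=0}^J(-1)^j\,\hat{\mathbf G}_S^\top\hat{\mathbf H}_{S,j}\cdots\hat{\mathbf H}_{S,1}\hat{\mathbf D}_S. \tag{3}
$$
The matrix product is empty for $j=0$. This series is a sample-split form of the higher-order corrections of Robins et al. (2008). It is designed to work when either tube contains the true direction.

### 4.4 Stage 4: Aggregation and inference

Define
$$
\hat\zeta_Q=\min_y\max_{y'}T_{S_y\cup S_{y'}},\qquad
\hat\zeta=\sum_Q\hat\zeta_Q\quad\text{truncated to }[-B,B]. \tag{4}
$$
Pairwise constructions for functionals on unions of convex classes appear in Cai and Low (2004) and Juditsky and Nemirovski (2020).

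With arm means $\bar Y_x$ computed from Part 5, put
$$
\widehat{\mathrm{NDE}}=\hat\zeta-\bar Y_0,\qquad \widehat{\mathrm{NIE}}=\bar Y_1-\hat\zeta .
$$
For an interval, run the procedure on a fixed number $b$ of disjoint equal batches and take the range of the $b$ estimates. This is the HulC construction of Kuchibhotla, Balakrishnan and Wasserman (2024).

## 5 Asymptotic theory

Below, $\|\cdot\|$ denotes the Lebesgue $L^2$ norm.

**Theorem 3 (Linear expansion).** There are constants $C_0=C_0(p,B)$, and $C,n_0$ depending on $(p,B,\epsilon)$, with the following property. For every $n\ge n_0$ and $q\in\mathcal Q$, there is a Borel function $\rho_n:\Theta\to[0,\infty]$ satisfying (i) and (ii).

(i) For every $\theta$ and every $P\in\mathcal P(q,\theta)$,
$$
n\,\mathbb E_P(\hat\zeta-\zeta_0-L_n)^2\le\rho_n(\theta),
$$
where
$$
L_n=(\mathbb P_4-P_1)\{a_1(M)Y\}-(\mathbb P_3-P_1)a_2(M)+(\mathbb P_3'-P_0)a_3(M).
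$$
The functions $a_i$ depend on the data only through Part 1. They satisfy $\|a_i\|\le C_0$ and $\|a_i\|_\infty\le(\log n)^{C_0}$.

(ii) For every $(d,A)$-measure $\nu$ with $d\ge1$,
$$
\int\rho_n\,d\nu\le CA(\log n)^C\big\{n^{-\epsilon}+n^{2\epsilon-(d-1)/6}\big\}.
$$

**Corollary 1 (Averaged risk).** Let $\nu$ be a $(d,A)$-measure with $1<d\le2$, and take $\epsilon=(d-1)/18$. Then
$$
\sup_{q\in\mathcal Q}\int r_n(\hat\zeta;q,\theta)\,d\nu(\theta)=O(n^{-1}).
$$
In particular, this holds for $\nu=\sigma$ and $\epsilon=1/18$ whenever $p\ge3$. For $p=2$ and $\nu=\sigma$, the same risk is $O(n^{-1+3\epsilon})$ for every $\epsilon\in(0,1/12]$.

**Theorem 4 (Exceptional set).** A version $\hat\zeta^*$ of the estimator, with $\epsilon$ decreasing slowly and tuning that depends only on $(n,p,B)$, has the following property. For every $q\in\mathcal Q$, there is a Borel set $\mathcal E_q\subset\Theta$ with $\dim_{\rm H}\mathcal E_q\le1$ such that
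$$
\limsup_n\,n\,r_n(\hat\zeta^*;q,\theta)\le C(p,B)\qquad\text{for all }\theta\notin\mathcal E_q .
$$

Theorem 1(ii) and Theorem 4 together prove (1).

**Corollary 2 (Inference).** Fix $q\in\mathcal Q$, $\theta\notin\mathcal E_q$ and $s>0$. The following hold uniformly over laws in $\mathcal P(q,\theta)$ whose outcome variances are at least $s^2$ in both arms. The errors of the NDE and NIE estimators based on $\hat\zeta^*$, divided by the conditional standard deviations of their linear terms given Part 1, converge to $N(0,1)$. Each Stage 4 interval has length $O_p(n^{-1/2})$ and coverage tending to $1-2^{1-b}$.

## 6 Discussion

With one mediator, index sufficiency is vacuous and uniform consistency is impossible. With two, the direction-averaged rate comes within any power of root-$n$. With three or more, root-$n$ inference holds in almost every direction. In this sense, additional mediators make the problem easier.

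The exceptional set depends on the mediator law. The results do not certify that the direction in a particular study lies outside it. An index aligned with fine irregularities of the mediator density can be exceptional, as the proof of Theorem 1 shows.

The dimension is fixed here, and the densities are bounded below on a known cube. Baseline covariates are not included. The estimator establishes attainability, and no claim is made about its efficiency or its finite-sample performance. The exact rate for $d<1$, and exact root-$n$ attainability at $d=1$, are not determined.

## Appendix A: Proofs

Write $\mathcal Fh(\xi)=\int h(m)e^{-2\pi\mathrm i\xi^\top m}dm$, and let $\langle\cdot,\cdot\rangle$ be the Lebesgue inner product. The notation $a\lesssim b$ means $a\le Cb$, and $a\lessapprox b$ means $a\le C(\log n)^Cb$. These constants depend only on $(p,B,\epsilon)$, and $n$ is sufficiently large.

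### A.1 Auxiliary results

**Lemma A.1.** Let $h\in L^2(\Omega)$. If a measure $\mathfrak m$ on $\mathbb R^p$ gives mass at most $\kappa$ to every unit ball, then $\int|\mathcal Fh|^2d\mathfrak m\le C_p\kappa\|h\|^2$. In particular, for a $(d,A)$-measure $\nu$,
$$
\int\|h\|_{\theta,K}^2\,d\nu(\theta)\lesssim AK^{-d}\|h\|^2,\qquad\text{where }\ \|h\|_{\theta,K}^2=\int_{|t|>K}|\mathcal Fh(t\theta)|^2dt .
$$

*Proof.* Take a Schwartz function $\psi$ equal to one on $\Omega$. Since $\mathcal Fh=\mathcal Fh*\mathcal F\psi$, Cauchy–Schwarz gives
$$
|\mathcal Fh|^2\le\|\mathcal F\psi\|_1\,\big(|\mathcal Fh|^2*|\mathcal F\psi|\big).
$$
Rapid decay gives $\sup_y\int|\mathcal F\psi(\xi-y)|\,d\mathfrak m(\xi)\le C_p\kappa$. Plancherel's identity proves the first claim.

For the second, let $\mathfrak m$ be the image of $1\{|t|>K\}\,dt\,d\nu$ under $(t,\theta)\mapsto t\theta$. If $t\theta$ lies in a given unit ball, then $t$ lies in a set of length at most four. For each such $t$, the direction lies in a ball of radius $1/K$. Thus $\kappa=4AK^{-d}$ suffices. ∎

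Now fix a retained box, write $\chi=\chi_Q$, and put $\delta=n^{-\epsilon/2}$. Let $\Pi_S$ be the orthogonal projection onto $\operatorname{span}\{e_z:z\in S\}$. Define the following functions on $Q$:
$$
H=vq_1-1,\qquad D=q_0-wq_1,\qquad G=(1+H)\chi\mu .
$$
They are bounded by a constant depending only on $B$. Given Part 1, the three statistics in Stage 3 have means
$$
\mathbf H_S=\int H\phi_S\phi_S^\top,\qquad \mathbf D_S=\int D\phi_S,\qquad \mathbf G_S=\int G\phi_S .
$$

Let $S_\theta$ and $S_\theta^+$ be the tubes for the vector $y$ obtained by rounding $K^+\ell\theta$ toward zero. For $k\in\{K,K^+\}$, define $f_k$ by $\mathcal Ff_k=1_{[-k,k]}\mathcal Ff$, and put $\mu_k(m)=\chi(m)f_k(\theta^\top m)$.

**Lemma A.2.**

(i) Every long pair consists of $\lessapprox1$ cells, and $\Gamma\lessapprox n^{1-\epsilon}$.

(ii) For every short pair $S$, $\|\Pi_Sh\|_\infty\lessapprox\|h\|_\infty$, with constants depending only on $p$.

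(iii) For $k\in\{K,K^+\}$, $\|\mu_k\|\lesssim1$. Moreover,
$$
\|\mu_K-\Pi_{S_\theta}\mu_K\|+\|\mu_{K^+}-\Pi_{S_\theta^+}\mu_{K^+}\|\le n^{-2}.
$$

*Proof.* (i) Consider a cell whose label begins with $(i,j)$. There are at most $2^{j+1}$ choices of $z_i$, and then at most two choices of each other coordinate. The cell therefore has at most $2^{j+p}$ points.

Suppose $z=sy+e$, with $|s|\le1$, $|e|_\infty\le W$ and $|z_i|=|z|_\infty>2W$. Then $|sy_i|\ge|z_i|/2$, and
$$
\Big|\frac{z_l}{z_i}-\frac{y_l}{y_i}\Big|=\frac{|e_lz_i-z_le_i|}{|z_i|\,|sy_i|}\le4W2^{-j}.
$$
So these points have $O(W^{p-1})$ labels for each $(i,j)$, and $2^j\le K^++W$. The points with $|z|_\infty\le2W$ add $O(W^p)$ cells. Hence $|S_y^+|\lessapprox K^+=n^{1-\epsilon}|Q|$.

(ii) For $a\in\mathbb Z^p$ and integers $c\le c'$, projection onto the frequencies $\{z:c\le a^\top z\le c'\}$ is the map
$$
h\mapsto\int_0^1h(\,\cdot-s\ell a)\sum_{r=c}^{c'}e^{2\pi\mathrm irs}\,ds,
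$$
where $h$ is extended periodically. By the $L^1$ bound for the Dirichlet kernel, its norm on $L^\infty$ is $O(\log(2+c'-c))$.

Each half of a nonzero cell, split by the sign of $z_i$, is defined by at most $4p$ integer linear inequalities. The corresponding linear forms are $O(n^2)$ on that half. It is therefore an intersection of at most $4p$ such slabs with $c'-c=O(n^2)$. Multiply their projections and sum over cells using (i).

(iii) Hyperplane sections of $\Omega$ have bounded area, so $\|\mu_k\|\lesssim\|f_k\|\le\|f\|\lesssim1$. After rescaling to the unit cube, $\chi$ is one of $3^p$ fixed cutoffs. Repeated integration by parts, using the derivative bounds on $\omega$, bounds their Fourier transforms by $C\exp(-c|\xi|^{1/2})$. Since $|\mathcal Ff|\lesssim1$,
$$
|\langle\mu_k,e_z\rangle|\lesssim\int_{|t|\le k}\exp\big(-c|z-t\ell\theta|^{1/2}\big)\,dt .
$$
If $z\notin S_\theta^+$, then $|z-t\ell\theta|_\infty\ge W-1$ for all $|t|\le K^+$. The same holds if $|z|_\infty\ge R$ and $|t|\le K$. By Minkowski's inequality, both errors are $O(ne^{-c'\sqrt W})=o(n^{-2})$. ∎

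**Lemma A.3.** With probability at least $1-n^{-3}$, all long and short pairs satisfy
$$
\|\mathbf H_S\|_{\rm op}+|\mathbf D_S|\lessapprox\delta. \tag{5}
$$
Given Part 1, with probability at least $1-n^{-3}$, all short pairs and all $j\le J$ satisfy
$$
\|\hat{\mathbf H}_{S,j}-\mathbf H_S\|_{\rm op}+|\hat{\mathbf D}_S-\mathbf D_S|\lessapprox\delta. \tag{6}
$$

*Proof.* The trace argument of Ahlswede and Winter (2002) is used. Consider adapted symmetric matrices $Z_1,\dots,Z_{N'}$ of order at most $n^C$, where $N/(2J)\le N'\le N$. Define $U_t$ from them as in (2), and suppose that
$$
\|Z_t\|_{\rm op}\le C\Gamma,\qquad \mathbb E_{t-1}Z_t^2\preceq C\Gamma I,\qquad \mathbb E_{t-1}\operatorname{tr}(U_tZ_t)\le0. \tag{7}
$$
By Lemma A.2(i), $\tau\|Z_t\|_{\rm op}\le1$. The Golden–Thompson inequality $\operatorname{tr}e^{X+X'}\le\operatorname{tr}(e^Xe^{X'})$, together with $e^x\le1+x+x^2$ on $[-1,1]$, gives
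$$
\mathbb E_{t-1}\operatorname{tr}U_{t+1}\le(1+C/N)\operatorname{tr}U_t .
$$
By Markov's inequality, with probability at least $1-n^{-4}$,
$$
\lambda_{\max}\Big(\frac1{N'}\sum_tZ_t\Big)\lesssim\frac{\log n}{\tau N}\lessapprox\delta. \tag{8}
$$

The matrices in (2) satisfy the first two conditions in (7), because $\|\Phi\|_{\rm op}\le\Gamma$ and $\int\Phi^2\preceq\Gamma I$. For the third,
$$
\mathbb E_{t-1}\operatorname{tr}(U_tZ_t)=\int\operatorname{tr}(U_t\Phi)\,(w_tq_1-q_0)\le0 .
$$
Indeed, where the trace is negative the second factor is $B^2q_1-q_0\ge0$, and elsewhere it is $-q_0$.

The martingale differences $\mathbb E_{t-1}Z_t-Z_t$ also satisfy (7). Adding the two instances of (8) bounds the largest eigenvalue of
$$
N^{-1}\sum_t\mathbb E_{t-1}Z_t=-\int D\Phi .
$$
Both signs of every block occur, so $\|\int D\phi_S\phi_S^\top\|_{\rm op}\lessapprox\delta$ for each long pair. The frequency $0$ belongs to $S$. Multiplying by the coordinate vector of $1_Q$, whose length is at most one, gives $|\mathbf D_S|\lessapprox\delta$.

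The same argument with $q_0$ replaced by $1$ bounds $\mathbf H_S$. Short pairs correspond to subspaces of long pairs, so (5) follows. For (6), apply (8) to the centered independent copies of $v\Phi(M)$ in each fold of Part 2, and of $\Phi(M')-w\Phi(M)$ in Part 3. ∎

### A.2 Proof of Theorem 3

Fix a retained box, and condition on a realization of Part 1 satisfying (5). Put $\zeta_Q=\langle\chi\mu,q_0\rangle$. In Steps 1–3, $S=S_\theta\cup S_{y'}$, and all bounds are uniform in $y'$.

**Step 1: Bias.** Independence of the folds gives
$$
\zeta_Q-\mathbb ET_S=\langle\chi\mu,D^S\rangle,\qquad
D^S=D-(1+H)\sum_{j=0}^J(-\Pi_SH)^j\Pi_SD,
$$
where $H$ acts by multiplication. After projection the series telescopes:
$$
\Pi_SD^S=(-\Pi_SH)^{J+1}\Pi_SD .
$$
By (5), this has norm $\lessapprox\delta^{J+2}\le n^{-1}$. Also $\|D^S\|\lesssim1$. Lemma A.2(iii) therefore gives $|\langle\mu_K,D^S\rangle|\lessapprox n^{-1}$.

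It remains to bound the contribution of $\chi\mu-\mu_K$. For each sequence $\mathsf c=(\mathsf c_0,\dots,\mathsf c_j)$ of arbitrary cells, with $0\le j\le J$, define
$$
h_{\mathsf c}=(1+H)\,\Pi_{\mathsf c_j}H\,\Pi_{\mathsf c_{j-1}}\cdots H\,\Pi_{\mathsf c_0}D .
$$
Include the empty sequence, with $h_\varnothing=D$. Since the cells partition $\mathbb Z^p$, Parseval's identity can be applied successively in $\mathsf c_j,\dots,\mathsf c_0$. As $H$ is bounded, this gives
$$
\sum_{\mathsf c}\|h_{\mathsf c}\|^2\lesssim\|D\|^2\lesssim|Q|. \tag{9}
$$

By Lemma A.2(i), $D^S$ is a signed sum of $\lessapprox1$ of these functions, with distinct indices $\mathsf c$. For $h\in L^2(Q)$, the projection of $\chi h$ onto direction $\theta$ has Fourier transform $t\mapsto\mathcal F(\chi h)(t\theta)$. One-dimensional Plancherel thus gives
$$
|\langle\chi\mu-\mu_K,h\rangle|\le\|f\|\,\|\chi h\|_{\theta,K}.
$$
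By Cauchy–Schwarz,
$$
|\zeta_Q-\mathbb ET_S|\lessapprox n^{-1}+\Lambda_Q(\theta),\qquad \Lambda_Q(\theta)^2=\sum_{\mathsf c}\|\chi h_{\mathsf c}\|_{\theta,K}^2. \tag{10}
$$

The majorant $\Lambda_Q$ depends on neither the link nor the second tube, and the functions $h_{\mathsf c}$ do not depend on $\theta$. For $d\ge1$, Lemma A.1 and (9) yield
$$
n\int\Lambda_Q^2\,d\nu\lesssim An|Q|K^{-d}=An^{2\epsilon}K^{1-d}\le An^{2\epsilon-(d-1)/6}. \tag{11}
$$

**Step 2: Fluctuation.** Put
$$
x_i=\hat{\mathbf H}_{S,i}\cdots\hat{\mathbf H}_{S,1}\hat{\mathbf D}_S,\qquad u_i=\mathbf H_S^{\,i}\,\mathbf G_S .
$$
On the event (6), $|x_i|\lessapprox\delta$. Also $|u_i|\lessapprox\delta^i$. By Lemma A.2(ii), the function $u_i^\top\phi_S=(\Pi_SH)^i\Pi_SG$ has sup norm $\lessapprox1$.

The $j$th product in (3), minus its mean, equals
$$
(\hat{\mathbf G}_S-\mathbf G_S)^\top x_j+\sum_{i=1}^ju_{j-i}^\top(\hat{\mathbf H}_{S,i}-\mathbf H_S)x_{i-1}+u_j^\top(\hat{\mathbf D}_S-\mathbf D_S). \tag{12}
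$$
Given the other folds, each term consists of one or two centered sample means of variables $V\,x^\top\phi_S(M)$, where $|V|\lessapprox1+|Y|$. The fixed vector $x$ is $x_j$, $x_{i-1}$ or $u_j$, respectively.

The function $x^\top\phi_S$ has $L^2$ norm $|x|$ and sup norm at most $\Gamma^{1/2}|x|$. By Assumption 3 and Bernstein's inequality, each such mean is
$$
\lessapprox|x|\big(n^{-1/2}+\Gamma^{1/2}n^{-1}\big)\lessapprox|x|\,n^{-1/2} \tag{13}
$$
outside an event of probability $n^{-C'}$, for any prescribed $C'$. A union bound covers the at most $(3n)^p$ choices of $y'$.

Hence every term of (12) is $\lessapprox\delta n^{-1/2}$, except the last term when $j=0$. That term is $\mathbb G(\Pi_SG)$, where
$$
\mathbb G(g)=(\mathbb P_3'-P_0)g-(\mathbb P_3-P_1)(wg).
$$
Define
$$
L_Q=(\mathbb P_4-P_1)(w\chi Y)+\mathbb G(\Pi_{S_\theta}G).
$$
Apply (13) also to $\mathbb G(\Pi_{S\setminus S_\theta}G)$. With probability at least $1-2n^{-3}$, for all $y'$,
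$$
|T_S-\mathbb ET_S-L_Q|\lessapprox n^{-1/2}\big(\delta+\|\Pi_{S\setminus S_\theta}G\|\big). \tag{14}
$$

**Step 3: Signal in the second tube.** Let $F(m)=(f-f_{K^+})(\theta^\top m)$ on $\mathbb R^p$, and let $h=(1+H)1_Q$. Then
$$
G=\mu_{K^+}+H\mu_{K^+}+h\chi F .
$$
The set $S\setminus S_\theta$ is disjoint from $S_\theta^+$. By Lemma A.2(iii), and by (5) for the long pair $S_\theta^+\cup S_{y'}^+$, the projections of the first two terms onto $S\setminus S_\theta$ have norms $\lessapprox\delta$.

For the third term, take a real unit vector $g$ in the span of $\{e_z:|z|_\infty<R\}$. Let $u$ be the part of $\chi g$ with Euclidean frequencies $|\xi|_\infty\le2R/|Q|$. Every side of $Q$ has length at least $|Q|$, so the discarded frequencies satisfy $|\ell\xi|_\infty>2R$. The Fourier decay of the cutoff gives
$$
\|\chi g-u\|\lesssim R^{p/2}e^{-c\sqrt R}\le n^{-2},\qquad\|u\|\le1 .
$$

The function $f$ is bounded with bounded support, and $f_{K^+}$ is its convolution with $\sin(2\pi K^+s)/(\pi s)$. Hence $\|F\|_\infty\lesssim\log n$ and $\|Fu\|\lessapprox1$. The Fourier support of $Fu$ lies in the sum of the two Fourier supports, which is contained in
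$$
\mathcal C_\theta=\{t\theta+\xi:\ |t|\ge K^+,\ |\xi|_\infty\le2R/|Q|\}.
$$
By Plancherel's identity,
$$
|\langle g,h\chi F\rangle|\lessapprox n^{-2}+\Xi_Q(\theta),\qquad \Xi_Q(\theta)^2=\int_{\mathcal C_\theta}|\mathcal Fh|^2 .
$$
Taking the supremum over $g$ proves
$$
\|\Pi_{S\setminus S_\theta}G\|\lessapprox\delta+\Xi_Q(\theta). \tag{15}
$$

If $0\ne x\in\mathcal C_\theta$, then $\theta$ is within distance $4\sqrt p\,R/(|Q|K^+)\lesssim n^{-\epsilon}/|Q|$ of $\pm x/|x|$. Since $\nu$ is a $(1,A)$-measure and $\|h\|^2\lesssim|Q|$, Fubini's theorem gives
$$
\int\Xi_Q^2\,d\nu\lesssim An^{-\epsilon}. \tag{16}
$$

**Step 4: Aggregation.** The statistic $T_{S_y\cup S_{y'}}$ is symmetric in $(y,y')$. Therefore
$$
\min_yT_{S_y\cup S_\theta}\le\hat\zeta_Q\le\max_{y'}T_{S_\theta\cup S_{y'}},
$$
and the uniform bounds above pass to $\hat\zeta_Q$.

Put $L_n=\sum_QL_Q$. It has the stated form, with
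$$
a_1=\sum_Qw\chi,\qquad a_2=\sum_Qw\,\Pi_{S_\theta}G,\qquad a_3=\sum_Q\Pi_{S_\theta}G,
$$
where each summand uses the objects of its own box. The $L^2$ bounds follow from $\sum_Q|Q|^{1/2}<\infty$. The sup-norm bounds follow from Lemma A.2(ii). None of these constants depends on $\epsilon$. In particular, $\mathbb EL_n^2\le C(p,B)/n$ and $\mathbb EL_n^4\lessapprox n^{-2}$.

The discarded boxes have total volume at most $n^{-3/5}\sum_Q|Q|^{1/10}\lesssim\delta n^{-1/2}$. Combine (10), (14) and (15). With probability at least $1-n^{-2}$,
$$
\Big|\sum_Q\hat\zeta_Q-\zeta_0-L_n\Big|\lessapprox\delta n^{-1/2}+\sum_Q\big\{\Lambda_Q(\theta)+n^{-1/2}\Xi_Q(\theta)\big\}.
$$

Since $|\zeta_0|\le B-1$, truncation adds at most $|L_n|1\{|L_n|>1\}$ to the left side. On the complementary event, $|\hat\zeta-\zeta_0-L_n|\le2B+|L_n|$. By the fourth-moment bound, both contribute $\lessapprox n^{-2}$ in mean square. Part (i) thus holds with
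$$
\rho_n(\theta)=C(\log n)^C\Big[n^{-\epsilon}+\sum_Q\mathbb E\{n\Lambda_Q(\theta)^2+\Xi_Q(\theta)^2\}\Big].
$$
The expectation involves only the Part 1 mediators, so $\rho_n$ is a Borel function determined by $q$. The bounds (11) and (16) hold for every realization of Part 1, and they give part (ii). ∎

Corollary 1 follows from $n\,r_n\le2C(p,B)+2\rho_n(\theta)$. For $\epsilon=(d-1)/18$, both powers of $n$ in Theorem 3(ii) equal $n^{-\epsilon}$. For $p=2$, use $d=1$.

### A.3 Proofs of Theorem 4 and Corollary 2

Let $\epsilon_l=1/(18l)$. By Theorem 3, there are strictly increasing integers $n_l$, depending only on $(p,B,l)$, with the following property. For $n\ge n_l$ and tuning $\epsilon_l$, the theorem applies and
$$
\int\rho_n\,d\nu\le A(\log n)^{-2}
$$
for every $q$ and every $(1+1/l,A)$-measure $\nu$.

For $2^j\le n<2^{j+1}$, compute $\hat\zeta^*$ from $2^j$ units per arm, using $\epsilon_l$ for the largest $l$ with $n_l\le2^j$. Set $\hat\zeta^*=0$ if there is no such $l$. Let $\rho_j^*$ be the corresponding majorant, and define the Borel set
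$$
\mathcal E_q=\{\theta:\rho_j^*(\theta)\not\to0\}.
$$
Outside this set, the risk bound follows from Theorem 3(i).

Frostman's lemma states that a Borel set of Hausdorff dimension greater than $d$ carries a $(d,A)$-measure for some $A$ (Mattila, 1995, Theorem 8.8). If $\dim_{\rm H}\mathcal E_q>1$, take such a measure $\nu$ on $\mathcal E_q$ with $d>1$. For all large $j$, $\int\rho_j^*\,d\nu\le A(j\log2)^{-2}$. These bounds are summable, so $\rho_j^*\to0$ $\nu$-almost everywhere. This contradicts $\nu(\mathcal E_q)=1$ and proves Theorem 4.

For Corollary 2, the remainders are uniformly $o_p(n^{-1/2})$. Given Part 1, the linear term of either effect estimator is a sum of four independent centered sample means. Its variance is at least $s^2/N$, because of the arm mean from Part 5. The summands have third absolute moments bounded by a fixed power of $\log n$. The Berry–Esseen theorem gives uniform asymptotic normality.

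Each batch estimate therefore falls on either side of its target with probability tending to $1/2$. By independence, all $b$ estimates fall on the same side with probability tending to $2^{1-b}$. The length bound follows from the risk bound. ∎

### A.4 The lower-bound construction

In the remaining proofs, constants depend only on $p$ unless stated otherwise. Let $k$ be large, and let $\Theta_0\subset\Theta$ be covered by $\mathcal N$ balls of radius $1/k$.

For $k<j\le2k$, put $t_j=2pj$. Let $z_j(\theta)$ be $t_j\theta$ rounded coordinatewise to the nearest integer. For each $\theta$, the points $\pm z_j(\theta)$ are distinct and nonzero. Let $\mathcal Z$ collect these points over $\theta\in\Theta_0$, identifying $z$ with $-z$. Then $|\mathcal Z|\le Ck\mathcal N$.

Let $m_*$ be the center of $\Omega$, and put $\psi_\xi(m)=\cos\{2\pi\xi^\top(m-m_*)\}$ on $\Omega$. The functions $\psi_z$, $z\in\mathcal Z$, are orthogonal, with integral zero and squared norm $1/2$. For $\lambda\in\mathbb R^{\mathcal Z}$, define
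$$
h_\lambda=a\sum_{z\in\mathcal Z}\lambda_z\psi_z,\qquad
\mu_{\lambda,\theta}=b\sum_j\lambda_{z_j(\theta)}\psi_{t_j\theta},
$$
where, for a given $\kappa\in(0,1/4]$,
$$
b=c_0(k\log k)^{-1/2},\qquad 0<a\le c_0\kappa\,(k\mathcal N\log k)^{-1/2}. \tag{17}
$$
The function $\mu_{\lambda,\theta}$ depends on $m$ only through $\theta^\top m$.

**Boundedness.** Let the $\lambda_z$ be independent fair signs. Define the event
$$
\mathcal G=\Big\{\|h_\lambda\|_\infty\le\kappa,\ \sup_{\theta\in\Theta_0}\|\mu_{\lambda,\theta}\|_\infty\le1\Big\}.
$$
The $i$th coordinate of each $z_j(\theta)$ is a monotone function of $\theta_i$ with $O(k)$ jumps. Hence there are $O(k^{2p})$ different sequences $(z_j(\theta))_j$. The corresponding links, and $h_\lambda/\kappa$, have Lipschitz constants at most $k^C$. Hoeffding's inequality on grids of size $k^C$ gives $\Pr(\mathcal G^c)\le1/k$ when $c_0$ is small.

Put $\tilde\lambda=\lambda1_{\mathcal G}$. Its law is symmetric. For a fixed density $\bar q$ with values in $[3/4,5/4]$ and for $s=\pm1$, define the law $P_{\lambda,\theta,s}$ by
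$$
q_1=1,\qquad q_0=\bar q+h_{\tilde\lambda},\qquad \mu=s\,\mu_{\tilde\lambda,\theta}.
$$
Treated outcomes take values in $\{-1,1\}$, and control outcomes are zero. Assumptions 2 and 3 hold, and $q$ depends on neither $\theta$ nor $s$.

**Separation.** Let $\operatorname{sinc}(\xi)=\prod_i\sin(\pi\xi_i)/(\pi\xi_i)$. For large $k$,
$$
\langle\psi_{t_j\theta},\psi_{z_j}\rangle=\tfrac12\{\operatorname{sinc}(t_j\theta-z_j)+\operatorname{sinc}(t_j\theta+z_j)\}\ge\tfrac12(2/\pi)^p-C/k\ge c .
$$
Bessel's inequality gives $\sum_{j,z}\langle\psi_{t_j\theta},\psi_z\rangle^2\le k$. Lemma A.1, with unit point masses at the $t_j\theta$, gives $\sum_j\langle\psi_{t_j\theta},\bar q\rangle^2\le C$. Consequently,
$$
c\,abk\le\mathbb E\langle\mu_{\lambda,\theta},h_\lambda\rangle\le abk,\qquad
\operatorname{Var}\langle\mu_{\lambda,\theta},h_\lambda\rangle\le2a^2b^2k,\qquad
\mathbb E\langle\mu_{\lambda,\theta},\bar q\rangle^2\le Cb^2. \tag{18}
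$$

**Information.** Let $u$ be the posterior mean of $\tilde\lambda$ given any subset of the $2n$ observations. Then
$$
\mathbb E|u|^2\le3n. \tag{19}
$$
To see this, note that symmetry gives $\mathbb Ee^{x^\top\tilde\lambda}=\mathbb E\cosh(1_{\mathcal G}\,x^\top\lambda)\le e^{|x|^2/2}$. The variational formula for relative entropy then yields $|u|^2\le2\,\mathrm{KL}(\text{posterior}\,\|\,\text{prior})$.

The mean of this divergence is the mutual information between $\lambda$ and the observations. Given $\lambda$, each observation has density at most two relative to a fixed law, namely a uniform mediator with an independent fair outcome in the treated arm. The mutual information is thus at most $2n\log2$, which proves (19).

**Lemma A.4.** Suppose that $a=1/(10n)$ satisfies (17), and that $k/n$ is sufficiently large. Let $\Delta=c_1n^{-1}(k/\log k)^{1/2}$ for a small constant $c_1>0$. For every $\theta\in\Theta_0$ and every estimator $T_n$,
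$$
\mathbb E_\lambda\max_{s=\pm1}P_{\lambda,\theta,s}\big(|T_n-\zeta_0|\ge\Delta\big)\ge1/3 .
$$

*Proof.* On $\mathcal G$, $s\zeta_0=\langle\mu_{\lambda,\theta},\bar q+h_\lambda\rangle$. By (18) and Chebyshev's inequality,
$$
\Pr(s\zeta_0<\Delta)\le C/k+C/(ak)^2\le1/15 .
$$

Let $\mathbb Q_s$ be the law of the data after averaging over $\lambda$. Its treated marginal does not depend on $s$, by symmetry. Let $\mathbb Q^*$ be the product of that marginal and $\bar q^{\otimes n}$.

Under $\mathbb Q_s$, the density of the $i$th control mediator, given the treated data and the earlier controls, is $\bar q+h_{u_i}$. Here $u_i$ is a posterior mean as in (19). The chain rule and the bound $\mathrm{KL}\le\chi^2$ give
$$
\mathrm{KL}(\mathbb Q_s\|\mathbb Q^*)\le\sum_{i=1}^n\frac43\cdot\frac{a^2}2\,\mathbb E|u_i|^2\le2a^2n^2=\frac1{50}.
$$
By Pinsker's inequality, $\mathrm{TV}(\mathbb Q_+,\mathbb Q_-)\le1/5$. Therefore $\mathbb Q_+(T_n\le0)+\mathbb Q_-(T_n\ge0)\ge4/5$. The error probability averaged over $s$ is at least $2/5-1/15=1/3$. ∎

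### A.5 Proof of Theorem 1

(i) Take $\bar q=1$, $\kappa=1/4$ and $\mathcal N=Ak^d$. Let $k=\lfloor c(n^2/\log n)^{1/(1+d)}\rfloor$, with $c=c(p,A,d)$ small. Then (17) holds for $a=1/(10n)$, and $k/n\to\infty$ because $d<1$.

Integrate Lemma A.4 against $\nu$. For some $\lambda$, the resulting mediator law satisfies
$$
\int r_n\,d\nu\ge\Delta^2/3\ge c'n^{-2d/(1+d)}(\log n)^{-2}.
$$

(ii) Let $V\in[0,1]$ have binary digits equal to zero in the square-numbered positions, with independent fair digits elsewhere. Let $\nu$ be the law of $(\cos V,\sin V,0,\dots,0)$, and let $\Theta_0$ be its support.

There are $2^{g-\lfloor\sqrt g\rfloor}$ equally likely strings of the first $g$ digits. Hence $\nu$ is a $(d,A_d)$-measure for every $d<1$. It follows that every set of positive $\nu$-measure has dimension at least one. The same count shows that one may take $\mathcal N\le Ck2^{-\sqrt{\log_2k}}$.

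For $k=\lceil n\log^3n\rceil$, this gives $k\mathcal N\log k=o(n^2)$ and $n\Delta^2\to\infty$. Choose $n_i\uparrow\infty$ so that Lemma A.4 applies at $n_i$ with $\kappa_i=2^{-i-2}$. Draw the corresponding perturbations $h^{(i)}=h_{\tilde\lambda^{(i)}}$ independently, and set
$$
q_1=1,\qquad q_0=1+\sum_{i\ge1}h^{(i)} .
$$

Let $e_i(\theta)\in[0,1]$ be the larger of the two error probabilities in Lemma A.4 at sample size $n_i$ under this mediator law. Given the other perturbations, the density $\bar q=q_0-h^{(i)}$ is fixed and takes values in $[3/4,5/4]$. Thus $\mathbb Ee_i(\theta)\ge1/3$ for every $\theta\in\Theta_0$. By the reverse Fatou lemma,
$$
\mathbb E\int\limsup_ie_i(\theta)\,d\nu(\theta)\ge1/3 .
$$
For some realization of $q_0$, the set $\{\theta:\limsup_ie_i(\theta)>0\}$ has positive $\nu$-measure. It is contained in $\mathcal E(T,q)$, because $n_ir_{n_i}\ge n_i\Delta_i^2e_i(\theta)$. ∎

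### A.6 Proof of Theorem 2

Let $\mathcal R$ be the supremum in the theorem, and assume it is finite. The law with zero link and fair binary outcomes belongs to every $\mathcal P(q,\theta)$. Hence $\mathbb E\sum_i\gamma_i^2\le\mathcal R$ for every $q$.

Use the construction of Section A.4 with $\Theta_0=\Theta$, $\mathcal N=Ck^{p-1}$, $\bar q=1$, $\kappa=1/4$ and $s=1$. Take the largest $a$ allowed by (17). Draw $\theta\sim\sigma$ independently of $\lambda$. Expectations below include both draws.

The term $\langle\mu_{\tilde\lambda,\theta},1\rangle$ has mean zero by symmetry. By (18) and Cauchy–Schwarz, restricting to $\mathcal G$ changes the mean of $\langle\mu_{\lambda,\theta},h_\lambda\rangle$ by $O(abk^{1/2})$. Therefore
$$
\mathbb E\zeta_0\ge c\,abk\ge c'k^{-(p-1)/2}/\log k. \tag{20}
$$

For $u\in\mathbb R^{\mathcal Z}$, put $\bar\mu_u=\int\mu_{u,\theta}\,d\sigma(\theta)$. The measure $\sum_j\sigma\{\theta:t_j\theta\in\cdot\,\}$ gives mass $O(k^{1-p})$ to every unit ball. For real $g\in L^2(\Omega)$, Cauchy–Schwarz and Lemma A.1 give
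$$
|\langle\bar\mu_u,g\rangle|\le b\Big(\int\sum_ju_{z_j(\theta)}^2\,d\sigma\Big)^{1/2}\Big(\int\sum_j|\mathcal Fg(t_j\theta)|^2\,d\sigma\Big)^{1/2}\le Cbk^{1-p}|u|\,\|g\| .
$$
Thus $\|\bar\mu_u\|\le Cbk^{1-p}|u|$.

Now let $u$ be the posterior mean of $\tilde\lambda$ given the control mediators. The treated mediators are uniform and independent of $\lambda$ and the controls. The direction is independent of $\lambda$ and all mediators. By linearity, Cauchy–Schwarz and (19),
$$
|\mathbb ET_n|=\Big|\mathbb E\sum_i\gamma_i\,\bar\mu_u(M_i)\Big|\le\mathcal R^{1/2}\big(n\,\mathbb E\|\bar\mu_u\|^2\big)^{1/2}\le C\mathcal R^{1/2}\,n\,k^{1/2-p}.
$$

Take $k=\lceil n^{2/(2p-1)}\rceil$, so that the right side is at most $C\mathcal R^{1/2}$. Also $|\mathbb ET_n-\mathbb E\zeta_0|\le\mathcal R^{1/2}$. Combining these bounds with (20) gives
$$
\mathcal R\ge c\,k^{1-p}(\log k)^{-2}\ge c'n^{-1+1/(2p-1)}(\log n)^{-2}.\qquad∎
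$$

## References

Ahlswede, R. and Winter, A. (2002). Strong converse for identification via quantum channels. *IEEE Transactions on Information Theory*, 48:569–579.

Arora, S. and Kale, S. (2007). A combinatorial, primal-dual approach to semidefinite programs. *Proceedings of STOC*, 227–236.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6:1–8.

Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Annals of Statistics*, 32:552–576.

Christgau, A. M., Lundborg, A. R., and Hansen, N. R. (2024). Efficient adjustment for complex covariates: Gaining efficiency with DOPE. arXiv:2402.12980.

Falconer, K. J. (1982). Hausdorff dimension and the exceptional set of projections. *Mathematika*, 29:109–115.

Hirshberg, D. A. and Wager, S. (2018). Debiased inference of average partial effects in single-index models. arXiv:1811.02547.

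Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics*, 49:3206–3227.

Juditsky, A. and Nemirovski, A. (2020). Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. *Information and Inference*, 9:423–453.

Kuchibhotla, A. K., Balakrishnan, S., and Wasserman, L. (2024). The HulC: Confidence regions from convex hulls. *Journal of the Royal Statistical Society Series B*, 86:586–622.

Marstrand, J. M. (1954). Some fundamental geometrical properties of plane sets of fractional dimensions. *Proceedings of the London Mathematical Society* (3), 4:257–302.

Mattila, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press.

Meza, I. (2025). Residual balancing for non-linear outcome models in high dimensions. arXiv:2511.00324.

Pearl, J. (2001). Direct and indirect effects. *Proceedings of UAI*, 411–420.

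Peres, Y. and Schlag, W. (2000). Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. *Duke Mathematical Journal*, 102:193–251.

Robins, J., Li, L., Tchetgen Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2:335–421.

Robins, J. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16:285–319.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3:1305–1321.

Tchetgen Tchetgen, E. J. and Shpitser, I. (2012). Semiparametric theory for causal mediation analysis: Efficiency bounds, multiple robustness and sensitivity analysis. *Annals of Statistics*, 40:1816–1845.

Zhao, Y., Ping, S., Tu, W., and Li, F. (2026). Semiparametric causal mediation analysis with high-dimensional mediators: A sparse single-index model approach. arXiv:2611.41881.
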